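# A nearly instance-optimal self-concordant barrier for linear-quadratic optimal control with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the best barrier parameter of every set that $m$ linear inequalities cut out of a Hilbert ball. It lies between $(D+1)/\ln(3m)$ and $(D+1)\ln^2(3m)$, up to absolute constants. Here, $D$ counts the constraints that can be nearly active independently of one another. The upper bound is attained by a regularized Lewis weight barrier. We deduce the same characterization for relaxations with tolerance $\varepsilon$ of pointwise state constraints in linear-quadratic elliptic control, assuming Hölder continuous states and obstacle and a Slater point. We also obtain a barrier method whose number of Newton steps is governed by the optimal state alone. This number is polylogarithmic in $1/\varepsilon$ if the active set is finite and a growth condition holds. The step counts assume exact evaluation of the barrier.

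**Key words.** optimal control, state constraints, self-concordance, barrier parameter, Lewis weights

**AMS subject classifications.** 49M15, 90C34, 90C51, 90C60

## 1. Introduction

In this paper, we ask how good a self-concordant barrier for a given state constraint can be. We work with the problem class of Kruse and Ulbrich [9],

$$\min_{(y,u)\in Y\times U}\ Q(y,u)+\frac\alpha2\|u\|_U^2\quad\text{s.t.}\quad y\ge y_a\ \text{ in }\bar\Omega,\qquad Ay+Bu=g. \tag{P}$$

The domain $\Omega\subset\mathbb R^d$ is bounded, $U$ is a Hilbert space, and $Y\hookrightarrow C^{0,\beta}(\bar\Omega)$, $0<\beta\le1$, and $Z$ are Banach spaces. The function $Q$ is continuous, convex, and quadratic, and $\alpha>0$. The operator $A\in\mathcal L(Y,Z)$ has an inverse, $B\in\mathcal L(U,Z)$, $g\in Z$, and $y_a\in C^{0,\beta}(\bar\Omega)$. We write $y(u)$ for the state, $S:=-A^{-1}B$ for its derivative, and $\hat j$ for the reduced objective. Finally, there is a Slater point $u^\circ$ with $y(u^\circ)-y_a\ge\tau^\circ>0$.

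As in [9], we confine the controls to $D_j:=\{u:\hat j(u)<C_{\hat j}\}$, where $C_{\hat j}:=\hat j(u^\circ)+1$. Let $\mathcal F:=\{u\in D_j:y(u)\ge y_a\}$. An *$\varepsilon$-relaxation* is an open convex set $K$ with

$$\mathcal F\subset K\subset\{u\in D_j:\ y(u)>y_a-\varepsilon\ \text{ in }\bar\Omega\}.$$

We denote by $\vartheta^*(\varepsilon)$ the infimum of the parameters of all self-concordant barriers for all $\varepsilon$-relaxations. Its square root is the best factor that can enter the standard complexity estimate for path-following.

A corner at which $k$ independent linear constraints meet forces a parameter of at least $k$ [13, Proposition 2.3.6]. For this reason, Kruse and Ulbrich relax the state constraint. Their construction, which builds on Tunçel and Nemirovski [17], yields $\vartheta^*(\varepsilon)=O(\varepsilon^{-2}|\ln\varepsilon|^2)$. Self-concordance had been used before in Hilbert space for finitely many quadratic constraints [7]. Other barrier methods in function space, such as [2, 15], do not rely on it.

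In $\mathbb R^n$, the universal and the entropic barrier have parameter $n$ [5, 6, 11, 13]. The Lewis weight barrier of Lee and Sidford [10] achieves this for polytopes up to logarithms; see [16] for a matrix version. These bounds are sharp in the worst case, but they do not identify the best parameter of a given set. Lower bounds for individual sets are studied in [4, 8, 14].

We show that a quantitative form of the corner argument is the only obstruction, up to logarithms. Let $D(\varepsilon)$ be the largest $k$ for which there are $u\in\mathcal F$, points $x_1,\dots,x_k\in\bar\Omega$, and controls $h_1,\dots,h_k$ with

$$(Sh_j)(x_l)=\delta_{jl}\big(y(u)(x_j)-y_a(x_j)+\varepsilon\big),\qquad \frac12\sum_{j=1}^k\hat j''[h_j,h_j]\le C_{\hat j}-\hat j(u). \tag{1.1}$$

Thus, $-h_j$ uses up the relaxed slack at $x_j$ and leaves the state at the other points unchanged, and the total cost fits into $D_j$. Under the above assumptions, we prove the following.

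- For every instance of (P) and all small $\varepsilon$, there holds
$$C^{-1}\,\frac{D(\varepsilon)+1}{|\ln\varepsilon|}\le\vartheta^*(\varepsilon)\le C\,(D(\varepsilon)+1)\,|\ln\varepsilon|^2$$
with $C$ independent of $\varepsilon$ (Theorem 3.1). For finitely many constraints, a corresponding result holds without relaxation and with absolute constants (Theorem 2.11).
- We always have $D(\varepsilon)=O(\varepsilon^{-2d/(d+2\beta)})$, so the exponent $2$ is never optimal. For distributed control of Poisson's equation with $d\le3$, the worst exponent is $d/2$. Every exponent in $[0,d/2]$ occurs for a suitable obstacle (Corollary 3.2).
- Accuracy $O(\varepsilon)$ in objective and feasibility is reached within $O\big((\bar D(\varepsilon)+1)^{1/2}|\ln\varepsilon|^{7/2}\big)$ Newton steps, where $\bar D(\varepsilon)$ is a corner number of the optimal state (Theorem 3.3 and Remark 3.4). This number stays bounded if the active set is finite and the optimal slack grows at least like the $2\beta$th power of the distance to it (Corollary 3.5).

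To the best of our knowledge, no converse of the corner bound of this kind was known. Evaluating our barrier requires the solution of a finite-dimensional convex problem of size polynomial in $1/\varepsilon$. We make no claim about total work or about the optimality of the step counts.

The closest earlier construction is the barrier of [10], which rests on Lewis' ellipsoid [12]. We regularize it so that an effective dimension replaces the rank, in the spirit of ridge leverage scores [1]. The idea of bounding the parameter from below by averaging the barrier along a random walk appears in [4, Lemma 11] for $\ell_p$ balls. Here, the same regularized ellipsoid defines both the barrier and the walk, which is why the bounds match.

Section 2 contains the theory for finitely many constraints in a Hilbert space. Section 3 applies it to (P).

## 2. Nearly optimal barriers in Hilbert spaces

Throughout this section, we use the following setting.

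**Assumption 2.1.** $U$ is a real Hilbert space. For $i\in I$, $s_i:U\to\mathbb R$ is a continuous affine function with gradient $a_i\ne0$. Except in section 2.2, $I=\{1,\dots,m\}$.

We set $p:=\ln(3m)>1$ and $q(u):=1-\|u\|^2$. In this section, $C$ denotes absolute constants.

### 2.1. Preliminaries

When a point $u$ and a direction $h$ are fixed, $f',f'',f'''$ denote the derivatives of $t\mapsto f(u+th)$ at $t=0$.

**Definition 2.2.** Let $K\subset U$ be nonempty, open, and convex, and let $\vartheta\ge1$. A *$\vartheta$-barrier* for $K$ is a thrice Fréchet differentiable convex function $b:K\to\mathbb R$ that tends to $+\infty$ at every boundary point and satisfies

$$|b'''|\le2(b'')^{3/2},\qquad (b')^2\le\vartheta\, b''$$

for all $u\in K$ and $h\in U$. The infimum of the possible $\vartheta$ is denoted by $\vartheta(K)$.

If $f$ has these properties with $2\gamma$ in place of $2$, where $\gamma\ge1$, then $\gamma^2f$ is a $\gamma^2\vartheta$-barrier. By [9, Lemmas 2.12 and 2.29], every $\vartheta$-barrier satisfies

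$$b''(u)[h,h]<1\ \Longrightarrow\ u+h\in K, \tag{2.1}$$

$$b'(u)[v-u]\le\vartheta\qquad\text{for all }u\in K,\ v\in\bar K. \tag{2.2}$$

Let $\zeta<1$ be smooth and convex, and set $\chi:=-\ln(1-\zeta)$. Differentiation gives

$$\chi''=\frac{\zeta''}{1-\zeta}+(\chi')^2,\qquad \chi'''=\frac{\zeta'''}{1-\zeta}+3\chi'\frac{\zeta''}{1-\zeta}+2(\chi')^3 .$$

Consequently,

$$(\chi')^2\le\chi'',\qquad \frac{\zeta''}{1-\zeta}\le\chi'',\qquad |\chi'''|\le\frac{|\zeta'''|}{1-\zeta}+3(\chi'')^{3/2}. \tag{2.3}$$

### 2.2. The corner number

**Definition 2.3.** Let $r=(r_i)_{i\in I}$ be positive. An *$r$-corner of size $k$* consists of indices $i_1,\dots,i_k$ and vectors $h_1,\dots,h_k\in U$ with

$$\langle a_{i_l},h_j\rangle=\delta_{jl}\,r_{i_j},\qquad\sum_{j=1}^k\|h_j\|^2\le1.$$

The *corner number* $k(r)$ is the supremum of these sizes, where $k=0$ is allowed.

The next lemma shows that a small corner number is equivalent to good approximability of the $a_i$ by a small subspace.

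**Lemma 2.4.**

1. If $r\le\lambda r'$ with $\lambda\ge1$, then $k(r')+1\le2\lambda^2(k(r)+1)$.
2. For every finite-dimensional subspace $E\subset U$, there holds
$$k(r)\le2\dim E+\sup_{i}\operatorname{dist}(a_i,E)^2/r_i^2 .$$
3. Let $I$ be finite, and let $\kappa>k(r)$ be an integer. Then there is a subspace $E\subset\operatorname{span}\{a_i\}$ with $\dim E<\kappa$ and $\operatorname{dist}(a_i,E)^2\le\kappa r_i^2$ for all $i$.

*Proof.* (1) Take an $r'$-corner of size $k'$, and multiply $h_j$ by $r_{i_j}/r'_{i_j}\le\lambda$. The $\lfloor k'/\lambda^2\rfloor$ shortest of the new vectors form an $r$-corner. Hence, $k'<\lambda^2(k(r)+1)$.

(2) Denote the supremum by $\omega^2$, and take an $r$-corner of size $k$. Split $a_{i_l}/r_{i_l}$ into its components in $E$ and $E^\perp$. The identity matrix $(\langle a_{i_l}/r_{i_l},h_j\rangle)_{jl}$ splits accordingly as $G_1+G_2$. Here, $G_1$ has rank at most $\dim E$. The matrix $G_2$ is a product of two operators whose Hilbert–Schmidt norms are at most $1$ and $\sqrt k\,\omega$. With the orthogonal projector $\Pi$ onto $\ker G_1$, we obtain

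$$k-\dim E\le\operatorname{tr}\Pi=\operatorname{tr}(G_2\Pi)\le\sqrt k\,\omega\le(k+\omega^2)/2 .$$

(3) We use the maximal volume argument known from Auerbach's lemma. Set $c_i:=a_i/(\sqrt\kappa\,r_i)$. Choose $J\subset I$ such that the Gram determinant of $(c_j)_{j\in J}$ is maximal, the empty determinant being $1$. Let $E$ be the span of these vectors.

Adding an index $i$ multiplies the determinant by $\operatorname{dist}(c_i,E)^2$, so this distance is at most $1$. Removing an index shows that every $c_j$, $j\in J$, has distance at least $1$ from the span of the others. The dual basis $(c_j^*)\subset E$ therefore satisfies $\|c_j^*\|\le1$. If $|J|\ge\kappa$, then any $\kappa$ of the vectors $c_j^*/\sqrt\kappa$ would form an $r$-corner, contrary to $\kappa>k(r)$. ∎

### 2.3. A regularized Lewis potential

Let $V:=\operatorname{span}\{a_1,\dots,a_m\}$, and let $\mathrm{Id}$ be the identity on $V$. We write $v\otimes v$ for the operator $h\mapsto\langle v,h\rangle v$.

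**Definition 2.5.** For $\sigma\in\mathbb R^m$, set $\hat a_i:=e^{\sigma_i/2}a_i$ and $\Psi(\sigma):=\min_M G(M,\sigma)$, where

$$G(M,\sigma):=\operatorname{tr}(M-\mathrm{Id})-\ln\det M+\frac1p\sum_{i=1}^m\langle\hat a_i,M\hat a_i\rangle^p$$

and $M$ ranges over the symmetric positive definite operators on $V$.

The function $G$ is smooth and nonnegative. With respect to $M$, it has compact sublevel sets and a positive definite Hessian. Thus, the minimizer $M=M(\sigma)$ is unique, and $M$ and $\Psi$ are smooth by the implicit function theorem. We set

$$z_i:=\langle\hat a_i,M\hat a_i\rangle,\qquad w_i:=z_i^p,\qquad n_i:=M^{1/2}\hat a_i/\sqrt{z_i}.$$

The $n_i$ are unit vectors. The optimality condition takes the two equivalent forms

$$M^{-1}=\mathrm{Id}+\sum_i\frac{w_i}{z_i}\,\hat a_i\otimes\hat a_i,\qquad W:=\sum_iw_i\,n_i\otimes n_i=\mathrm{Id}-M. \tag{2.4}$$

In particular, $M\preceq\mathrm{Id}$, $W\preceq\mathrm{Id}$, $w_i\le1$, and $z_i\le1$. The last inequality shows that $M$ has an eigenvalue of at most $\|\hat a_i\|^{-2}$. Since $t-1-\ln t\ge0$ for all $t>0$, we infer

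$$\Psi(\sigma)\ge\sigma_i+\ln\|a_i\|^2-1\qquad\text{for all }i. \tag{2.5}$$

The choice of $p$ ensures

$$\sum_{i:\ z_i<1/e}w_i\le me^{-p}=\tfrac13 . \tag{2.6}$$

**Lemma 2.6.**

1. For all $h\in U$, we have $\max_i\langle\hat a_i,h\rangle^2\le2\|h\|^2+6\sum_iw_i\langle\hat a_i,h\rangle^2$.
2. If a subspace $E\subset V$ satisfies $\operatorname{dist}(\hat a_i,E)^2\le1/6$ for all $i$, then
$$\sum_iw_i\le2\dim E+1,\qquad\Psi(\sigma)\le\dim E\cdot\ln\big(1+6\max_i\|\hat a_i\|^2\big)+1 .$$

*Proof.* (1) We may assume $h\in V$. With $N:=\langle h,M^{-1}h\rangle$, the Cauchy–Schwarz inequality gives $\langle\hat a_i,h\rangle^2\le z_iN\le N$. In the first identity of (2.4), we separate the indices with $z_i<1/e$ from the others and use (2.6). This yields

$$N\le\|h\|^2+\tfrac13N+e\sum_iw_i\langle\hat a_i,h\rangle^2,$$

which implies the assertion.

(2) Let $P$ be the orthogonal projector onto $M^{1/2}E$. If $z_i\ge1/e$, then $M\preceq\mathrm{Id}$ gives $\|n_i-Pn_i\|^2\le e/6<1/2$. Therefore,

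$$\frac12\sum_{i:\ z_i\ge1/e}w_i\le\operatorname{tr}(PW)\le\dim E .$$

Together with (2.6), this proves the first estimate.

For the second, let $t:=(1+6\max_i\|\hat a_i\|^2)^{-1}$. Let $\tilde M$ be multiplication by $t$ on $E$ and the identity on $V\cap E^\perp$. Then $\langle\hat a_i,\tilde M\hat a_i\rangle\le1/3$ for all $i$, and hence $G(\tilde M,\sigma)\le\dim E\cdot\ln(1/t)+1$. ∎

The following estimate provides self-concordance. It involves neither $\dim V$ nor $\sum_iw_i$.

**Lemma 2.7.** Let $t\mapsto\sigma(t)$ be smooth with $|\sigma_i^{(l)}(0)|\le\rho_i^l$ for $l=1,2,3$, and set $\psi(t):=\Psi(\sigma(t))$. Then there is $\Xi\ge0$ such that, at $t=0$,

$$\psi'=\sum_iw_i\sigma_i',\qquad\psi''=\Xi+\sum_iw_i\sigma_i'',\qquad|\psi'''|\le15\,p\,\Gamma^{3/2},$$

where $\Gamma:=\Xi+\sum_iw_i\rho_i^2+\max_i\rho_i^2$.

*Proof.* Let $M(t)$ be the minimizer for $\sigma(t)$. Set $M:=M(0)$ and $X:=M^{-1/2}M'(0)M^{-1/2}$. The curve $\tilde M(t):=M^{1/2}e^{tX}M^{1/2}$ differs from $M(t)$ by $O(t^2)$. Since $M(t)$ is stationary, $G(\tilde M(t),\sigma(t))=\psi(t)+O(t^4)$. We may therefore compute the first three derivatives of $\psi$ from

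$$G(\tilde M(t),\sigma(t))=\text{const}+\operatorname{tr}(Me^{tX})-t\operatorname{tr}X+\frac1p\sum_iw_ie^{p\ell_i(t)},$$

where $\ell_i(t):=\sigma_i(t)-\sigma_i(0)+\ln\langle n_i,e^{tX}n_i\rangle$.

Let $\mu_i$, $\nu_i$, and $\varsigma_i$ be the mean, the variance, and the third central moment of the spectral measure of $X$ with respect to $n_i$. Then $|\mu_i|\le\|X\|$ and $|\varsigma_i|\le2\|X\|\nu_i$, and

$$\ell_i'=\sigma_i'+\mu_i,\qquad\ell_i''=\sigma_i''+\nu_i,\qquad\ell_i'''=\sigma_i'''+\varsigma_i .$$

By (2.4), we have $\operatorname{tr}(MX)+\sum_iw_i\mu_i=\operatorname{tr}X$. This gives the formula for $\psi'$. The formula for $\psi''$ holds with

$$\Xi:=\operatorname{tr}(MX^2)+\sum_iw_i\big(\nu_i+p(\ell_i')^2\big).$$

Moreover,

$$\psi'''=\operatorname{tr}(MX^3)+\sum_iw_i\big(\ell_i'''+3p\,\ell_i'\ell_i''+p^2(\ell_i')^3\big).$$

From (2.4) and $\mu_i^2\le2(\ell_i')^2+2\rho_i^2$, we deduce

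$$\|X\|^2\le\operatorname{tr}X^2=\operatorname{tr}(MX^2)+\sum_iw_i(\nu_i+\mu_i^2)\le2\Gamma .$$

Thus, $\|X\|$, $\rho_i$, and $|\ell_i'|$ are all at most $3\sqrt\Gamma$. It follows that

$$|\psi'''|\le3\sqrt\Gamma\Big(\operatorname{tr}(MX^2)+\sum_iw_i\big((1+3p)\rho_i^2+(2+3p)\nu_i+p^2(\ell_i')^2\big)\Big)\le15\,p\,\Gamma^{3/2}.\qquad∎$$

### 2.4. The barrier

For an integer $\kappa\ge1$, we define on $\{u:q(u)>0,\ s_i(u)>0\text{ for all }i\}$

$$f_\kappa(u):=-3\kappa\ln q(u)+\Psi(\sigma(u)),\qquad\sigma_i(u):=\ln\frac{q(u)}{6\kappa\,s_i(u)^2}. \tag{2.7}$$

**Lemma 2.8.** Let $u$ belong to this set and satisfy $k\big(s(u)/\sqrt{q(u)}\big)<\kappa$. For $h\in U$, set $v_i:=\langle a_i,h\rangle/s_i(u)$. Then

$$\max_iv_i^2\le6f_\kappa'',\qquad|f_\kappa'''|\le Cp\,(f_\kappa'')^{3/2},\qquad(f_\kappa')^2\le C\kappa f_\kappa'' .$$

*Proof.* Lemma 2.4(3) provides a subspace $E$ with $\dim E\le\kappa-1$ and $\operatorname{dist}(\hat a_i,E)^2\le1/6$. Hence, $\sum_iw_i\le2\kappa$ by Lemma 2.6(2).

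Let $\phi:=-\ln q$ and $\eta:=\sqrt{\phi''}$. We have $\eta^2=2\|h\|^2/q+(\phi')^2$, and $|\phi'''|\le2\eta^3$ by [9, Lemma 2.15]. Since

$$\sigma_i'=-\phi'-2v_i,\qquad\sigma_i''=-\eta^2+2v_i^2,\qquad\sigma_i'''=-\phi'''-4v_i^3,$$

Lemma 2.7 applies with $\rho_i:=2(\eta+|v_i|)$. It gives

$$f_\kappa''=3\kappa\eta^2+\Xi+\sum_iw_i(2v_i^2-\eta^2)\ge\kappa\eta^2+\Xi+2\sum_iw_iv_i^2 .$$

Because $\langle\hat a_i,h\rangle^2=qv_i^2/(6\kappa)$, Lemma 2.6(1) yields

$$\max_iv_i^2\le12\kappa\|h\|^2/q+6\sum_iw_iv_i^2\le6f_\kappa'' .$$

These estimates imply $\Gamma\le Cf_\kappa''$. We conclude that

$$|f_\kappa'''|\le6\kappa\eta^3+15p\Gamma^{3/2}\le Cp(f_\kappa'')^{3/2},\qquad|f_\kappa'|\le5\kappa\eta+2\sum_iw_i|v_i|\le C\sqrt{\kappa f_\kappa''}.\qquad∎$$

### 2.5. The lower bound

The vectors of a corner may violate the remaining constraints. We therefore replace them by a covariance operator that respects all constraints.

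**Lemma 2.9.** Let $u\in U$, $\rho>0$, and $r\in(0,\infty)^m$, and suppose that $k:=k(r/\rho)\ge4$. Then there are $\omega\ge k/2$ and a symmetric operator $\Sigma\succeq0$ on $V$ with range in $u^\perp$ such that the following hold:

1. $\operatorname{tr}\Sigma\le\omega$, and $\langle a_i,\Sigma a_i\rangle\le\omega r_i^2/(2\rho^2)$ for all $i$.
2. $\operatorname{tr}(H\Sigma)\ge k\omega/(64\rho^2)$ for every symmetric $H$ on $V$ with $H\succeq r_i^{-2}\,a_i\otimes a_i$ for all $i$.

*Proof.* We use section 2.3 with $e^{\sigma_i}:=4\rho^2/(kr_i^2)$ and set $\omega:=\operatorname{tr}W=\sum_iw_i$.

Take an $(r/\rho)$-corner of size $k$, and let $P$ project orthogonally onto the span of the $\hat a_{i_j}$. The vectors $\frac{\sqrt k}2Ph_j$ form the dual basis of $(\hat a_{i_j})$. Using $\|M\hat a_i\|\le\sqrt{z_i}\le1$, we obtain

$$\operatorname{tr}(PM)=\frac{\sqrt k}2\sum_j\langle Ph_j,M\hat a_{i_j}\rangle\le\frac{\sqrt k}2\sum_j\|h_j\|\le\frac k2 .$$

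Hence, $\omega\ge\operatorname{tr}(PW)\ge k/2\ge2$.

Let $u_V$ be the component of $u$ in $V$. Let $\Pi$ be the orthogonal projector in $V$ onto the complement of $W^{1/2}M^{1/2}u_V$. Define

$$W_0:=W^{1/2}\Pi W^{1/2},\qquad\Sigma:=M^{1/2}W_0M^{1/2}.$$

Then $\Sigma u_V=0$, $0\preceq W_0\preceq W$, and $\operatorname{tr}W_0\ge\omega-1\ge\omega/2$. We also have $\operatorname{tr}\Sigma\le\omega$ and $\Sigma\preceq M$. The latter gives $\langle a_i,\Sigma a_i\rangle\le e^{-\sigma_i}$, and (1) follows from $k\le2\omega$.

For (2), set $\hat H:=(4\rho^2/k)M^{1/2}HM^{1/2}$. Then $\hat H\succeq z_i\,n_i\otimes n_i$ for all $i$. As the $n_i$ span $V$, the operator $\hat H$ is positive definite, and $\langle n_i,\hat H^{-1}n_i\rangle\le1/z_i$. Consequently,

$$\operatorname{tr}(\hat H^{-1}W_0)\le\sum_iz_i^{p-1}\le e\omega+me^{1-p}\le4\omega .$$

The Cauchy–Schwarz inequality $(\operatorname{tr}W_0)^2\le\operatorname{tr}(\hat HW_0)\operatorname{tr}(\hat H^{-1}W_0)$ now gives $\operatorname{tr}(\hat HW_0)\ge\omega/16$. This is (2). ∎

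**Lemma 2.10.** Let $b$ be a $\vartheta$-barrier for $K$. Let $u\in U$, $\rho>0$, $r\in(0,\infty)^m$, and $\lambda\ge1$ satisfy the following conditions:

1. $u+h\in K$ whenever $h\perp u$, $\|h\|<\rho$, and $|\langle a_i,h\rangle|<r_i$ for all $i$.
2. $\langle a_i,v-u\rangle>-\lambda r_i$ for all $v\in K$ and all $i$.

Then $k(r/\rho)\le2^{14}\lambda^2p\,\vartheta$.

*Proof.* We may assume $k:=k(r/\rho)\ge4$. Take $\omega$ and $\Sigma$ from Lemma 2.9, and consider the compact set

$$N:=\{h\in V\cap u^\perp:\ \|h\|\le\rho/2,\ \ |\langle a_i,h\rangle|\le r_i/2\text{ for all }i\}.$$

*Estimates on $N$.* For $h\in N$, we have $u+h\in K$ and $u+2h\in\bar K$. Convexity and (2.2) give

$$b(u+h)-b(u)\le b'(u+h)[h]\le\vartheta. \tag{2.8}$$

By (2.1) and condition (2), $b''(u+h)[v,v]<1$ implies $|\langle a_i,v\rangle|<2\lambda r_i$. Thus, Lemma 2.9(2) applies to the restriction of $4\lambda^2b''(u+h)$ to $V$, and

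$$\operatorname{tr}\big(b''(u+h)\Sigma\big)\ge\frac{k\omega}{256\lambda^2\rho^2}\qquad\text{for all }h\in N. \tag{2.9}$$

*Averaging.* Let $(\xi_t)$ be a Brownian motion in $V\cap u^\perp$ with $\xi_0=0$ and covariance $t\Sigma$. Set $T:=\rho^2/(16\omega p)$. Let $\tau$ be the minimum of $T$ and the first time at which one of the inequalities that define $N$ becomes an equality.

Doob's inequality, the Gaussian maximal inequality, and Lemma 2.9(1) show that

$$\mathbb P\Big(\sup_{t\le T}\|\xi_t\|\ge\frac\rho2\Big)\le\frac{4T\omega}{\rho^2}\le\frac14,\qquad\mathbb P\Big(\sup_{t\le T}|\langle a_i,\xi_t\rangle|\ge\frac{r_i}2\Big)\le2e^{-4p}.$$

Since $2me^{-4p}\le1/4$, we obtain $\mathbb E\tau\ge T/2$. Itô's formula, (2.8), and (2.9) yield

$$\vartheta\ge\mathbb E\,b(u+\xi_\tau)-b(u)=\frac12\,\mathbb E\int_0^\tau\operatorname{tr}\big(b''(u+\xi_t)\Sigma\big)\,dt\ge\frac T4\cdot\frac{k\omega}{256\lambda^2\rho^2}=\frac k{2^{14}\lambda^2p}.\qquad∎$$

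We can now state the main result for finitely many constraints.

**Theorem 2.11.** *Let $K:=\{u\in U:\|u\|<1,\ s_i(u)>0,\ i=1,\dots,m\}$ be nonempty, and set $D:=\max_{u\in K}k\big(s(u)/\sqrt{q(u)}\big)$. Then*

$$C^{-1}\frac{D+1}{\ln(3m)}\le\vartheta(K)\le C\,(D+1)\ln^2(3m)$$

*with an absolute constant $C$. The upper bound is attained by a multiple of $f_{D+1}$.*

*Proof.* The lower bound follows from $\vartheta(K)\ge1$ and Lemma 2.10 with $r=s(u)$, $\rho=\sqrt{q(u)}$, and $\lambda=1$.

Since $\Psi\ge0$, the function $f_{D+1}$ tends to infinity at boundary points with $q=0$. By (2.5), it does so at all other boundary points. Lemma 2.8 shows that $Cp^2f_{D+1}$ is a barrier with the asserted parameter. ∎

### 2.6. Barriers for sublevel sets

For optimization, the domain of the barrier only has to contain a solution and a starting point. We next construct barriers that require no global bound on the corner number.

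**Lemma 2.12.** Let $u_c\in U$, $R>0$, and $\kappa,\Theta\ge1$. On $\{u:s_i(u)>0\text{ for all }i\}$, define

$$F(u):=\frac\kappa{R^2}\|u-u_c\|^2+\Psi(\sigma(u)),\qquad\sigma_i(u):=\ln\frac{R^2}{6\kappa\,s_i(u)^2}.$$

If $K:=\{F<\Theta\}$ is nonempty, then it is open and convex, and $-Cp^2\Theta\ln(1-F/\Theta)$ is a $Cp^2\Theta$-barrier for $K$.

*Proof.* With $v_i$ as before, Lemma 2.7 applies with $\rho_i:=2|v_i|$ and gives

$$F''=2\kappa\|h\|^2/R^2+\Xi+2\sum_iw_iv_i^2 .$$

In particular, $F$ is convex. Lemma 2.6(1) yields $\max_iv_i^2\le6F''$. Hence, $\Gamma\le CF''$ and $|F'''|\le Cp(F'')^{3/2}$.

For $\zeta:=F/\Theta\in[0,1)$, this means $|\zeta'''|\le Cp\sqrt\Theta\,(\zeta'')^{3/2}$. From (2.3), we obtain $|\chi'''|\le Cp\sqrt\Theta\,(\chi'')^{3/2}$ and $(\chi')^2\le\chi''$. By (2.5), the $s_i$ are bounded away from zero on $K$, so $F=\Theta$ on $\partial K$. Rescaling $\chi$ finishes the proof. ∎

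We also need the two-phase short-step method of [13] in a Hilbert space.

**Lemma 2.13.** Let $b$ be a $\vartheta$-barrier for a set $K$ with $B_R(u_c)\subset K\subset B_{\gamma R}(u_c)$. Let $j$ be continuous, convex, and quadratic with $\|j'\|\le G_j$ on $K$. Starting from $u_c$, a point $u\in K$ with $j(u)\le\inf_Kj+\delta$ is found within

$$C\sqrt\vartheta\,\ln\big(2+\gamma\vartheta+\gamma\vartheta RG_j/\delta\big)$$

Newton steps.

*Proof.* By (2.1) and (2.2), we have $b''(u)[h,h]\ge\|h\|^2/(\gamma R)^2$ and $\|b'(u_c)\|\le\vartheta/R$. In particular, $b''(u)$ is invertible. Let $\|\cdot\|_u^*$ be the dual of the norm that it induces.

Consider $b-t\,b'(u_c)[\cdot]$, starting with $t=1$ and $u=u_c$. If its Newton decrement is at most $1/4$, one Newton step reduces it to at most $1/9$ [9, Lemma 2.21]. Then $t\|b'(u_c)\|_u^*\le2\sqrt\vartheta$. Multiplying $t$ by $1-1/(18\sqrt\vartheta)$ therefore keeps the decrement below $1/4$. Once $t\le1/(72\gamma\vartheta)$, the next step gives $\|b'(u)\|_u^*\le1/8$.

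At this point, the decrement of $j/\mu_0+b$ is at most $1/4$ for $\mu_0:=8\gamma RG_j$. From such a point, the short-step method reaches accuracy $\delta$ in $C\sqrt\vartheta\ln(2+\mu_0\vartheta/\delta)$ steps [9, Theorem 2.43]. ∎

## 3. Application to state constrained optimal control

### 3.1. The reduced problem

We move the origin of $U$ to the unconstrained minimizer of $\hat j$ and use the equivalent Hilbert norm

$$\|h\|^2:=\frac{\hat j''[h,h]}{2\,(C_{\hat j}-\min\hat j)} .$$

Then $D_j$ is the open unit ball, and (P) becomes

$$\min\|u\|^2\quad\text{s.t.}\quad s_x(u):=y(u)(x)-y_a(x)\ge0\quad\text{for all }x\in\bar\Omega .$$

Let $a_x$ be the gradient of $s_x$, and set $C_H:=\sup_{\|u\|<1}\|y(u)-y_a\|_{C^{0,\beta}(\bar\Omega)}$. There holds

$$\|a_x\|\le C_H,\qquad\|a_x-a_{x'}\|\le C_H|x-x'|^\beta. \tag{3.1}$$

At points with $a_x=0$, the slack is a constant of at least $\tau^\circ$. We discard these points and exclude the trivial case that none remain. With the remaining points as index set, (1.1) reads

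$$D(\varepsilon)=\max_{u\in\mathcal F}\,k\big((s(u)+\varepsilon)/\sqrt{q(u)}\big).$$

Lemma 2.4(2) with $E=\{0\}$ shows that $D(\varepsilon)\le C_H^2\varepsilon^{-2}$.

From now on, $0<\varepsilon\le\min\{\tau^\circ/4,1/3\}$ and $L:=|\ln\varepsilon|$. Constants may depend on the data but not on $\varepsilon$.

We call a finite set $I$ of points a *net* if for every $x$ there is $i\in I$ with $|s_x(u)-s_i(u)|\le\varepsilon/2$ for all $\|u\|\le1$. There are nets with $m\le C\varepsilon^{-d/\beta}$ points, and for them $p\le CL$.

For $\|u\|<1$, we define $u^+:=(1-t)u+tu^\circ$ with $t:=2\varepsilon/\tau^\circ\le1/2$. Concavity of $q$ and the Slater condition give

$$q(u^+)\ge q(u)/2,\qquad(1-t)s_x(u)+2\varepsilon\le s_x(u^+)\le s_x(u)+C\varepsilon. \tag{3.2}$$

### 3.2. The optimal barrier parameter

**Theorem 3.1.** *Under the assumptions of section 1, there holds for $0<\varepsilon\le\min\{\tau^\circ/4,1/3\}$*

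$$C^{-1}\frac{D(\varepsilon)+1}{|\ln\varepsilon|}\le\vartheta^*(\varepsilon)\le C\,(D(\varepsilon)+1)\,|\ln\varepsilon|^2 .$$

*The constant depends only on $d$, $\beta$, $\operatorname{diam}\Omega$, $\tau^\circ$, and $C_H$.*

*Proof. Upper bound.* Fix a net $I$ with $p\le CL$. Set $\tilde s_i:=s_i+\varepsilon$ and

$$\zeta(u):=\frac1{2m}\sum_{i\in I}\Big(\frac\varepsilon{\tilde s_i(u)}\Big)^{2p},\qquad K:=\{u:\ \|u\|<1,\ \ \tilde s_i(u)>0\text{ for }i\in I,\ \ \zeta(u)<1\}.$$

The set $K$ is open and convex. It contains $\mathcal F$, where $\zeta\le1/2$. On $K$, we have $(\varepsilon/\tilde s_i)^{2p}<2m<e^p$ and hence $\tilde s_i>\varepsilon/2$. The net property gives $s_x>-\varepsilon$ for all $x$. Thus, $K$ is an $\varepsilon$-relaxation.

Let $u\in K$. By (3.2), we have $u^+\in\mathcal F$ and

$$\frac{s_i(u^+)+\varepsilon}{\sqrt{q(u^+)}}\le C\,\frac{\tilde s_i(u)}{\sqrt{q(u)}}\qquad\text{for }i\in I .$$

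Restricting the index set does not increase corner numbers. By Lemma 2.4(1), there is therefore an integer $\kappa\le C(D(\varepsilon)+1)$ with $k(\tilde s(u)/\sqrt{q(u)})<\kappa$ on all of $K$. Define $f_\kappa$ by (2.7) with $\tilde s$ in place of $s$, and set

$$b:=p^2f_\kappa+\chi,\qquad\chi:=-\ln(1-\zeta).$$

Both terms are nonnegative, and one of them tends to infinity at each boundary point of $K$. Termwise differentiation and Lemma 2.8 give

$$|\zeta'''|\le(2p+2)\max_i|v_i|\;\zeta''\le C\sqrt{p^2f_\kappa''}\;\zeta'' .$$

With (2.3) and Lemma 2.8, we conclude that $|b'''|\le C(b'')^{3/2}$ and $(b')^2\le C\kappa p^2b''$. A constant multiple of $b$ is thus a $C\kappa L^2$-barrier for $K$.

*Lower bound.* Let $K$ be any $\varepsilon$-relaxation with a $\vartheta$-barrier. Choose $u\in\mathcal F$ and a corner that attain $D(\varepsilon)$. Add the points of this corner to a net. Since $D(\varepsilon)\le C_H^2\varepsilon^{-2}$, we still have $p\le CL$.

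We apply Lemma 2.10 at $u^+$ with $\rho:=\sqrt{q(u^+)}$ and $r_i:=s_i(u^+)/2$. By (3.2), $r_i\ge\varepsilon$. If $h$ is as in condition (1) of that lemma, then $\|u^++h\|<1$ and $s_i(u^++h)>\varepsilon$ on the net. Hence, $u^++h\in\mathcal F\subset K$. For $v\in K$, we have

$$\langle a_i,v-u^+\rangle>-\varepsilon-2r_i\ge-3r_i,$$

which is condition (2) with $\lambda=3$. It follows that $k(r/\rho)\le CL\vartheta$.

Finally, (3.2) gives $r/\rho\le C(s(u)+\varepsilon)/\sqrt{q(u)}$. Lemma 2.4(1) yields $D(\varepsilon)+1\le C(k(r/\rho)+1)\le CL\vartheta$. ∎

### 3.3. Examples

By the *Poisson problem* we mean (P) with $d\le3$, $\Omega$ convex or of class $C^2$, $U=Z=L^2(\Omega)$, $Y=H^2(\Omega)\cap H_0^1(\Omega)$, and the state equation $-\Delta y=u$.

We say that a compact set has *dimension $\gamma$* if its maximal $h$-separated subsets have cardinality of exact order $h^{-\gamma}$ as $h\to0$. Finite sets, products of Cantor sets, and cubes realize all $\gamma\in[0,d]$.

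**Corollary 3.2.** *As $\varepsilon\to0$, the following hold:*

1. *For every instance of (P), $D(\varepsilon)=O(\varepsilon^{-2d/(d+2\beta)})$.*
2. *For the Poisson problem, $D(\varepsilon)=O(\varepsilon^{-d/2})$. This order is exact if the state of some $u^*\in\mathcal F$ coincides with $y_a$ on a nonempty open set.*
3. *For the Poisson problem, let $\mathcal A\subset\Omega$ be compact of dimension $\gamma$, and let $u^*\in D_j$ satisfy $y(u^*)<y(u^\circ)$ on $\mathcal A$. If $y_a:=y(u^*)-c_0\operatorname{dist}(\cdot,\mathcal A)^{1/2}$ with $c_0$ sufficiently large, then $D(\varepsilon)+1$ has exact order $\varepsilon^{-2\gamma/(\gamma+4-d)}$.*

*The same orders hold for $\vartheta^*(\varepsilon)$, up to the logarithmic factors in Theorem 3.1.*

*Proof.* (1) Let $E$ be spanned by the $a_x$ for $x$ in a maximal $h$-separated subset of $\bar\Omega$. By Lemma 2.4(2), (3.1), and $q\le1$,

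$$D(\varepsilon)\le C(h^{-d}+h^{2\beta}\varepsilon^{-2}).$$

Choose $h:=\varepsilon^{2/(d+2\beta)}$.

*Upper bounds in (2) and (3).* In case (2), put $\mathcal A:=\bar\Omega$ and $\gamma:=d$. Extend the states linearly and continuously to $H^2(\mathbb R^d)$, and cover $\mathcal A$ by $O(h^{-\gamma})$ cubes of side $h$. On each cube, the $L^2$-projection onto affine functions approximates $Sv$ uniformly with error at most $Ch^{2-d/2}\|v\|$. Let $E$ be spanned by the Riesz representatives of the coefficients of these projections. Then $\dim E\le Ch^{-\gamma}$. Since $H^2\hookrightarrow C^{0,1/2}$, we also have

$$\operatorname{dist}(a_x,E)\le Ch^{2-d/2}+C\operatorname{dist}(x,\mathcal A)^{1/2}.$$

The last term vanishes in case (2).

In case (3), let $c_0-1$ exceed the $C^{0,1/2}$-seminorm of $y(u)-y(u^*)$ for all $u\in D_j$. Comparison with a nearest point of $\mathcal A$ shows that $u^\circ$ is a Slater point and that $s_x(u)\ge\operatorname{dist}(x,\mathcal A)^{1/2}$ for all $u\in\mathcal F$.

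In both cases, Lemma 2.4(2) gives $D(\varepsilon)\le C(h^{-\gamma}+h^{4-d}\varepsilon^{-2})$. Choose $h:=\varepsilon^{2/(\gamma+4-d)}$.

*Lower bounds in (2) and (3).* In case (2), let $\mathcal A$ now be a closed cube inside the open contact set. In both cases, $u^*\in\mathcal F$, and $s(u^*)$ vanishes on $\mathcal A$. Take a maximal $h$-separated set $\{x_j\}\subset\mathcal A$ and $\varphi\in C_c^\infty(B_1(0))$ with $\varphi(0)=1$. For small $h$, the controls $h_j:=-\varepsilon\Delta[\varphi((\cdot-x_j)/h)]$ satisfy

$$(Sh_j)(x_l)=\varepsilon\delta_{jl},\qquad\sum_j\|h_j\|^2\le C\varepsilon^2h^{d-4-\gamma}.$$

The sum is at most $q(u^*)$ if $h$ is a sufficiently large constant multiple of $\varepsilon^{2/(\gamma+4-d)}$. Then $D(\varepsilon)\ge C^{-1}h^{-\gamma}$. ∎

In part (3), one can take $u^*=u^\circ-t$ with a small constant $t>0$, by the strong maximum principle. The PDE and the objective are the same for all $\gamma$. Hence, no quantity that depends only on them can describe $\vartheta^*(\varepsilon)$.

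### 3.4. A barrier method that adapts to the solution

Let $\bar u$ be the optimal control, and set

$$\bar D(\varepsilon):=k\big(\sqrt{s(\bar u)+\varepsilon}\,\big).$$

Lemma 2.4(2) gives $\bar D(\varepsilon)\le C_H^2/\varepsilon$.

Under the Slater condition, the KKT conditions hold with a nonnegative measure $\bar\lambda$; cf. [9, Lemma 3.4]. They imply

$$\|u\|^2-\|\bar u\|^2=\|u-\bar u\|^2+\int s_x(u)\,d\bar\lambda(x)\qquad\text{for all }u\in U .$$

Inserting $u^\circ$ shows that $\bar\lambda$ has mass at most $1/\tau^\circ$. With $\Lambda:=2/\tau^\circ$ and the constraint violation $\operatorname{vio}(u):=\sup_x\max\{0,-s_x(u)\}$, we obtain

$$\mathcal P(u):=\|u\|^2-\|\bar u\|^2+\Lambda\operatorname{vio}(u)\ \ge\ \|u-\bar u\|^2+\operatorname{vio}(u)/\tau^\circ. \tag{3.3}$$

To have starting points available, we make the tolerance a variable $\theta$. Set $C_1:=\sqrt{4\Lambda+2}$. Fix a set $I$ of $O(\varepsilon^{-d/\beta})$ points that has the net property for all $\|u\|\le C_1$. On the Hilbert space $U\times\mathbb R$, consider the slacks

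$$\tilde s_0(u,\theta):=\theta,\qquad\tilde s_i(u,\theta):=s_i(u)+\theta,\quad i\in I .$$

Their gradients have norm at most $C_0:=1+C_H$. The constant $C_2$ below is fixed in the proof of Theorem 3.3.

**Algorithm RSM (restarted short-step method)**

> **Input:** $\varepsilon$ and an integer $k_0$ with $1\le k_0\le2(1+C_H^2/\varepsilon)$.
>
> Set $\kappa:=C_1^2k_0$, $\Theta:=C_2\kappa L$, and $u^0:=0$.
>
> **FOR** $l=0,1,\dots,\lfloor\log_2(1/\varepsilon)\rfloor$:
>
> - Set $\delta:=2^{-l}$, $R:=C_1\sqrt\delta$, and $u_c:=(u^l,3C_0R)$.
> - Define $K$ and its barrier by Lemma 2.12 with the slacks $\tilde s$.
> - Minimize $\|u\|^2+\Lambda\theta$ over $K$ to accuracy $\delta$ by Lemma 2.13. Denote the first component of the result by $u^{l+1}$.
>
> **RETURN** the last iterate.

**Theorem 3.3.** *Let the assumptions of section 1 hold, and let $k_0>\bar D(\varepsilon)$. With exact evaluations of the barriers, Algorithm RSM performs at most $C\sqrt{k_0}\,|\ln\varepsilon|^{7/2}$ Newton steps. It returns a control $u$ with*

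$$y(u)\ge y_a-C\varepsilon,\qquad|\hat j(u)-\hat j(\bar u)|\le C\varepsilon,\qquad\|u-\bar u\|_U\le C\sqrt\varepsilon .$$

*Proof.* We show by induction that $\|u^l-\bar u\|\le R$ in iteration $l$. For $l=0$, this follows from $\|\bar u\|<1$. Suppose that it holds in iteration $l$.

*The set $K$ contains $B_R(u_c)$.* We have $s_i(u^l)\ge-C_0R$, so all slacks are at least $C_0R$ on this ball. Lemma 2.6(2) with $E=\{0\}$ gives $F\le\kappa+1$ there. This is less than $\Theta$ if $C_2>2$.

*The set $K$ contains $(\bar u,\delta)$.* Lemma 2.4(3) provides a subspace $E$ with $\dim E<k_0$ and

$$\operatorname{dist}(a_i,E)^2\le k_0\,(s_i(\bar u)+\varepsilon),\qquad i\in I .$$

Since $\delta\ge\varepsilon$, we have $(s_i(\bar u)+\delta)^2\ge\delta\,(s_i(\bar u)+\varepsilon)$. At $(\bar u,\delta)$, it follows that

$$e^{\sigma_i}\operatorname{dist}(a_i,E)^2\le\frac{C_1^2k_0}{6\kappa}=\frac16 .$$

Hence, Lemma 2.6(2) applies with the subspace $E\times\mathbb R$ and yields

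$$\Psi\le k_0\ln(1+C_0^2C_1^2/\varepsilon)+1 .$$

The distance from $(\bar u,\delta)$ to $u_c$ is at most $(1+3C_0)R$. Thus, $F(\bar u,\delta)<\Theta$ for a constant $C_2$ that depends only on $C_0$ and $C_1$.

*Accuracy.* The result $(u^{l+1},\theta)$ satisfies $\theta>0$ and

$$\|u^{l+1}\|^2+\Lambda\theta\le\|\bar u\|^2+(\Lambda+1)\delta .$$

In particular, $\|u^{l+1}\|\le C_1$, and the net property gives $\operatorname{vio}(u^{l+1})\le\theta+\delta$. Therefore,

$$\mathcal P(u^{l+1})\le(2\Lambda+1)\delta=C_1^2\,\delta/2 .$$

By (3.3), this completes the induction. In the last iteration, $\delta<2\varepsilon$, and (3.3) implies the three asserted estimates.

*Complexity.* Each barrier has parameter at most $Cp^2\Theta\le Ck_0L^3$. Moreover, $K\subset B_{\gamma R}(u_c)$ with $\gamma=\sqrt{C_2L}$, and the gradient of the objective is bounded by $C\sqrt L$ on $K$. As $k_0\le C/\varepsilon$, the logarithm in Lemma 2.13 is at most $CL$. Each of the $O(L)$ iterations thus takes at most $C\sqrt{k_0}\,L^{5/2}$ Newton steps. ∎

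*Remark 3.4.* The value of $\bar D(\varepsilon)$ need not be known. Run RSM with $k_0=1,2,4,\dots$, and abandon a run if it becomes undefined or exceeds the step bound of the theorem. Among the results with $\|u\|\le C_1$, keep one that minimizes $\|u\|^2+\Lambda\max_{i\in I}\max\{0,-s_i(u)\}$. This quantity differs from $\mathcal P(u)+\|\bar u\|^2$ by at most $\Lambda\varepsilon$. After $C(\bar D(\varepsilon)+1)^{1/2}L^{7/2}$ Newton steps in total, the stored control satisfies the estimates of Theorem 3.3.

**Corollary 3.5.** *Let $\mathcal A\subset\bar\Omega$ be nonempty and compact, and suppose that it can be covered by $O(h^{-\gamma})$ balls of radius $h$ as $h\to0$. Assume that*

$$y(\bar u)-y_a\ge c\operatorname{dist}(\cdot,\mathcal A)^{2\beta}\quad\text{in }\bar\Omega$$

*for some $c>0$. Then the accuracy of Theorem 3.3 is reached within*

$$O\big(\varepsilon^{-\gamma/(2\gamma+4\beta)}\,|\ln\varepsilon|^{7/2}\big)$$

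*Newton steps. If $\mathcal A$ is finite, then $O(|\ln\varepsilon|^{7/2})$ steps suffice.*

*Proof.* Let $E$ be spanned by the $a_x$ for $x$ in a maximal $h$-separated subset of $\mathcal A$. By (3.1),

$$\operatorname{dist}(a_x,E)^2\le C\big(h^{2\beta}+\operatorname{dist}(x,\mathcal A)^{2\beta}\big).$$

Lemma 2.4(2) gives $\bar D(\varepsilon)\le C(h^{-\gamma}+h^{2\beta}/\varepsilon)$. Choose $h:=\varepsilon^{1/(\gamma+2\beta)}$, and apply Remark 3.4. ∎

*Remark 3.6.* The hypotheses always hold with $\mathcal A=\bar\Omega$ and $\gamma=d$. They hold with $\mathcal A=\{0\}$ and $\beta=1/2$ for test problem I of [9, section 4.1], whose multiplier is a Dirac measure. Indeed, on the unit disk that problem satisfies

$$y(\bar u)-y_a=\frac{|x|}{8\pi\alpha}\big(2+|x|(\ln|x|-1)\big)\ge\frac{|x|}{8\pi\alpha}.$$

## References

[1] A. El Alaoui and M. W. Mahoney, *Fast randomized kernel ridge regression with statistical guarantees*, in Adv. Neural Inf. Process. Syst. 28, 2015.

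[2] B. Azmi and A. De Marchi, *Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints*, arXiv:2609.13813, 2026.

[3] J. Renegar, *A Mathematical View of Interior-Point Methods in Convex Optimization*, SIAM, Philadelphia, 2001 (background on barrier methods).

[4] S. Bubeck, M. B. Cohen, Y. T. Lee, and Y. Li, *An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time*, in Proc. 50th STOC, 2018, pp. 1130–1137; arXiv:1711.01328.

[5] S. Bubeck and R. Eldan, *The entropic barrier: a simple and optimal universal self-concordant barrier*, arXiv:1412.1587, 2014.

[6] S. Chewi, *The entropic barrier is $n$-self-concordant*, arXiv:2112.10947, 2021.

[7] L. Faybusovich and J. B. Moore, *Infinite-dimensional quadratic optimization: Interior-point methods and control applications*, Appl. Math. Optim., 36 (1997), pp. 43–66.

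[8] R. Hildebrand, *A lower bound on the barrier parameter of barriers for convex cones*, Math. Program., 142 (2013), pp. 311–329.

[9] F. Kruse and M. Ulbrich, *A self-concordant interior point approach for optimal control with state constraints*, SIAM J. Optim., 25 (2015), pp. 770–806.

[10] Y. T. Lee and A. Sidford, *Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves*, arXiv:1910.08033, 2019.

[11] Y. T. Lee and M.-C. Yue, *Universal barrier is $n$-self-concordant*, arXiv:1809.03011, 2018.

[12] D. R. Lewis, *Finite dimensional subspaces of $L_p$*, Studia Math., 63 (1978), pp. 207–212.

[13] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[14] V. Pirau and R. Hildebrand, *Improving the lower bound on the barrier parameter*, arXiv:2612.13010, 2026.

[15] A. Schiela, *An interior point method in function space for the efficient solution of state constrained optimal control problems*, Math. Program., 138 (2013), pp. 83–114.

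[16] Z. Song and R. Zhang, *A matrix Lee–Sidford barrier and faster semidefinite programming*, arXiv:2611.30757, 2026.

[17] L. Tunçel and A. Nemirovski, *Self-concordant barriers for convex approximations of structured convex sets*, Found. Comput. Math., 10 (2010), pp. 485–525.
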